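# Optimal allocation of proximal calls for composite penalty regularized empirical risk minimization with arbitrary overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract** A composite penalty is a sum of simple nonsmooth components acting on overlapping groups of features. The proximal average (PA) method of Cheung and Lou evaluates every component at every iteration, and its guarantee for convex losses requires order $\epsilon^{-2}$ iterations. We determine how often each individual component has to be evaluated, for every overlap pattern and every choice of weights and Lipschitz constants. The answer is an explicit convex family of budgets $(\nu_1,\dots,\nu_K)$. For each member of the family, an incremental gradient method makes $O(\nu_k+\log(1/\epsilon))$ proximal calls to component $k$, together with an accelerated number of gradient calls. Conversely, the budgets of any randomized algorithm with a dimension-free guarantee dominate some member of the family, up to a universal factor and one call per component. For strongly convex losses the characterization holds up to one logarithmic factor. The resulting complexity can be polynomially smaller in $K$ than the optimal rate for unstructured sums.

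**Keywords** Empirical risk minimization · Composite regularizer · Proximal average · Oracle complexity · Lower bounds

## 1 Introduction

Empirical risk minimization (ERM) fits a model by minimizing the average of $n$ losses. Prior knowledge about the features is often expressed through a penalty $\sum_{k=1}^K\alpha_kr_k$, where each $r_k$ is $M_k$-Lipschitz and involves one group of features. When the groups overlap, the proximal map of the sum is generally unavailable even if those of the components are simple. An algorithm must then decide which components to evaluate, and how often.

The proximal average (Bauschke et al. 2008; Yu 2013) evaluates all of them and averages the results. Cheung and Lou (2017) combine it with SAGA in the method IncrePA. Let $\bar M^2=\sum_k\alpha_kM_k^2$, and let $R$ bound the distance to a solution. To certify error $2\epsilon$, their Theorem 1 needs at least order $\bar M^2R^2/\epsilon^2$ iterations. Their Theorem 2, for $\mu$-strongly convex losses, needs at least order $\bar M^2/(\mu\epsilon)$. Each iteration makes one gradient call and $K$ proximal calls.

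Faster methods are known. Shen et al. (2017) and Liu et al. (2019) vary the PA parameter during the run. Pedregosa et al. (2019) obtain an $O(1/t)$ rate from variance reduced splitting. Chambolle et al. (2018) and Mishchenko and Richtárik (2019) sample the proximal maps, possibly nonuniformly, and treat one distinguished term at every iteration. Sliding methods (Lan 2016; Ivanova et al. 2022) separate the costs of two oracles. For equally weighted $M$-Lipschitz components and small $\epsilon$, Woodworth and Srebro (2016) show that $K+\sqrt K MR/\epsilon$ proximal calls are necessary and, up to logarithms, sufficient.

This last bound is a worst case over all overlap patterns, and it counts only the total number of calls. For a given model the groups and weights are known, and the components may differ greatly in cost. We solve the allocation problem with these data fixed. To our knowledge, no earlier work gives matching bounds at this level of generality. Our contributions are as follows.

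- We give an explicit family of per-component budgets and a method that attains each of them (Theorems 1 and 2). The penalty affects its gradient count only through the logarithm of the initial gap.
- We prove that the family is complete (Theorem 3). Up to the factors stated in the abstract, it contains an optimal method for every assignment of costs to the components, and no algorithm improves on it component by component.
- We evaluate the answer in examples. The total count can depend on an $\ell_{2/3}$ quasi-norm of the weights, and the largest count on a minimum weight vertex cover of the overlap graph.

Section 2 fixes the setting, and Sect. 3 reviews the tools we borrow. Section 4 presents the method and its guarantees. Section 5 proves the lower bound, Sect. 6 works out the examples, and Sect. 7 concludes. The upper bounds are proved in the Appendix.

## 2 Preliminaries

**Notation** The norm $\|\cdot\|$ is Euclidean, and $\|x\|_D^2=x^TDx$. For an index set $g$, the vector $x_g$ agrees with $x$ on $g$ and vanishes elsewhere. For a convex function $h$ and $\eta>0$, the Moreau envelope is
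$$M_h^\eta(x)=\min_z\Big\{h(z)+\frac1{2\eta}\|z-x\|^2\Big\},$$
and the proximal map $P_h^\eta(x)$ is the minimizer. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

We study
$$\min_{x\in\mathbb R^d}F(x)=l(x)+\sum_{k=1}^Kh_k(x),\qquad l=\frac1n\sum_{i=1}^nl_i,\qquad h_k=\alpha_kr_k,\tag{1}$$
where $\alpha_k>0$ and $\sum_k\alpha_k=1$. We write $F^*$ for the minimum. A starting point $x^0$ and a bound $\Delta\ge F(x^0)-F^*$ are given.

**Smooth loss function** We use the following assumptions.

**Assumption 1** Each $l_i$ is convex and has an $L$-Lipschitz gradient, with $L>0$.

**Assumption 2** One of the following holds.

- *General convex case.* Some minimizer $x^*$ of $F$ satisfies $\|x^*-x^0\|\le R$. We then put $\sigma=\epsilon/R^2$.
- *Strongly convex case.* The average $l$ is $\mu$-strongly convex. We then put $\sigma=\mu$.

**Composite penalty** We record the features on which each component depends.

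**Assumption 3** Each $r_k$ is convex and $M_k$-Lipschitz, with $M_k>0$. It depends only on the coordinates in a known nonempty group $g_k\subseteq\{1,\dots,d\}$.

The choice $g_k=\{1,\dots,d\}$ is allowed, so these assumptions cover the convex setting of Cheung and Lou (2017). We write $G_k=\alpha_kM_k$ for the Lipschitz constant of $h_k$.

A *gradient call* returns $\nabla l_i(x)$ for a chosen $i$ and $x$. A *call to component $k$* returns $P^\eta_{h_k}(x)=P^{\alpha_k\eta}_{r_k}(x)$ for a chosen $x$ and $\eta>0$.

## 3 Overview of PA and incremental methods

### 3.1 Proximal average and Moreau envelopes

We use the following standard facts (see Bauschke and Combettes 2017; Yu 2013).

**Lemma 1** *Let $h$ be closed, proper and convex. Then $M_h^\eta$ is convex and $1/\eta$-smooth, and*
$$\nabla M_h^\eta(x)=\frac{x-P_h^\eta(x)}\eta,\qquad P^\tau_{M_h^\eta}(x)=x+\frac{\tau}{\tau+\eta}\big(P_h^{\tau+\eta}(x)-x\big).$$
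*If $h$ is $G$-Lipschitz, then $0\le h-M_h^\eta\le\eta G^2/2$. If $h$ depends only on the coordinates in $g$, so does $M_h^\eta$, and $P_h^\eta$ changes only those coordinates.*

The PA $\hat r$ with parameter $\eta$ is defined by
$$M^\eta_{\hat r}=\sum_k\alpha_kM^\eta_{r_k}=\sum_kM_{h_k}^{\eta/\alpha_k}.$$
It thus assigns the parameter $\eta_k=\eta/\alpha_k$ to $h_k$, and its error bound is $\frac12\sum_k\eta_kG_k^2=\frac12\eta\bar M^2$. We will leave the $\eta_k$ free.

### 3.2 Incremental methods

Our inner solver combines two known devices. The loss is treated by the SVRG estimator (Johnson and Zhang 2013), accelerated by coupling to the snapshot (Allen-Zhu 2018; Song et al. 2020). The components are treated by the extrapolated dual updates of Chambolle et al. (2018). The number of calls to a component is proportional to the square root of its smoothness constant, as for smooth sums in Wang and Zhang (2024). The outer loop decreases smoothing and regularization geometrically, following Allen-Zhu and Hazan (2016).

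## 4 Incremental gradient with tilted envelopes for ERM with convex composite penalty

### 4.1 Admissible budgets

**Definition 1** A vector $\eta\in(0,\infty)^K$ is *admissible* if $\sum_k\eta_kG_k^2\le\epsilon$. For $j\in g_k$, put
$$A_{kj}=L+\sum_{k'\ne k:\ j\in g_{k'}}\frac1{\eta_{k'}},\qquad A_k=\max_{j\in g_k}A_{kj}.$$
The *budget* of component $k$ is
$$\boxed{\ \nu_k(\eta)=\Big[\sigma\Big(\eta_k+\frac1{A_k}\Big)\Big]^{-1/2}.\ }\tag{2}$$

Within a factor $\sqrt2$, the budget equals $\sqrt{\min\{1/\eta_k,A_k\}/\sigma}$. A component is therefore charged for the smaller of two curvatures: its own after smoothing, and that of the other terms on its coordinates.

The budgets are convex functions of $\eta$. Indeed, by Cauchy–Schwarz,
$$\frac1{A_{kj}}=\min\Big\{\frac{f_0^2}L+\sum_{k'}\eta_{k'}f_{k'}^2:\ f_0+\sum_{k'}f_{k'}=1\Big\},$$
where $k'$ ranges over the other groups containing $j$. This is concave in $\eta$, so $[\sigma(\eta_k+1/A_{kj})]^{-1/2}$ is convex, and so is its maximum over $j$. If a call to component $k$ costs $c_k$, minimizing $\sum_kc_k\nu_k(\eta)$ over admissible $\eta$ is a convex program that requires no oracle calls.

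### 4.2 The method

Fix an admissible $\eta$ and let
$$I=\{k:\eta_k<1/A_k\}.$$
The groups indexed by $I$ are pairwise disjoint. If two of them overlapped, we would have $1/\eta_k>A_k>1/\eta_{k'}$ and also the reverse inequality. Moreover, (2) gives
$$1/\eta_k\le2\sigma\nu_k^2\quad(k\notin I),\qquad A_k\le2\sigma\nu_k^2\quad(k\in I).\tag{3}$$

Components outside $I$ are replaced by their Moreau envelopes. For $k\in I$ we can afford only an envelope with curvature of order $A_k$, whose bias may be much larger than $\epsilon$. We correct this bias by tilting the envelope with the current gradient of all the smooth terms. This is an augmented Lagrangian step (Rockafellar 1976) with that gradient supplying the multiplier. A related shift is used in ProxSkip (Mishchenko et al. 2022).

The method, called IncreTE, has $S=\lceil\log_2\max\{2,\Delta/\epsilon\}\rceil$ stages. In the general convex case put $\lambda_s=\sigma_s=2^s\sigma$. In the strongly convex case put $\lambda_s=0$ and $\sigma_s=\mu$. Define
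$$f_s=l+\frac{\lambda_s}2\|\cdot-x^0\|^2+\sum_{k\notin I}M_{h_k}^{2^s\eta_k},\qquad F_s=f_s+\sum_{k\in I}h_k,$$
$$A_k^s=L+\lambda_s+2^{-s}(A_k-L).$$

**Algorithm 1** IncreTE

Set $x=x^0$. For $s=S-1,\dots,0$:

1. For $k\notin I$, set $\psi_k=M_{h_k}^{2^s\eta_k}$ and $L_k=1/(2^s\eta_k)$.
2. For $k\in I$, set $L_k=17A_k^s$, $b_k=(\nabla f_s(x))_{g_k}$, and
$$\psi_k(w)=\min_z\Big\{h_k(z)+\langle b_k,z-w\rangle+\frac{L_k}2\|z-w\|^2\Big\}.\tag{4}$$
3. Run Algorithm 2 from $x$ with components $\psi_k$ and losses $l_i+\frac{\lambda_s}2\|\cdot-x^0\|^2$, using smoothness $L+\lambda_s$ and strong convexity $\sigma_s$. Call its output $w$.
4. Set $x\leftarrow w+\sum_{k\in I}\big(P_{h_k}^{1/L_k}(w-b_k/L_k)-w\big)$.

Return $\hat x=x$.

The function (4) equals $M_{h_k}^{1/L_k}(w-b_k/L_k)$ up to a constant. By Lemma 1, every $\psi_k$ is convex and $L_k$-smooth, and its gradient or proximal map costs one call to component $k$.

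**Algorithm 2** Inner solver

*Input:* a point $z^0$; convex $L$-smooth losses $l_i$ whose average $l$ is $\sigma$-strongly convex; convex $L_k$-smooth functions $\psi_k$.

*Parameters:*
$$\omega=\frac1{128},\quad a=\Big\lceil\sqrt{\frac L{n\sigma}}\Big\rceil,\quad a_q=a+q,\quad J=\frac a\omega,\quad N_k=\Big\lceil\frac1\omega\sqrt{\frac{L_k}\sigma}\Big\rceil,$$
$$m=\max\Big\{n,\Big\lceil\frac{\sum_kN_k}J\Big\rceil\Big\},\quad T=mJ,\quad p_0=\frac nm,\quad p_k=\frac{N_k}T,\quad\gamma=4\omega\sigma T,\quad\beta_k=\frac{\gamma p_k}4.$$

Set $w^0=z^0$, $y_k^0=\nabla\psi_k(z^0)$ and $\bar\delta^0=0$. For $q=1,\dots,J$:

1. Compute $\nabla l(w^{q-1})$.
2. For $t=(q-1)m+1,\dots,qm$, with independent random draws:
   - Set $x^t=(a_{q-1}w^{q-1}+z^{t-1})/a_q$ and $v^t=\nabla l(w^{q-1})$.
   - With probability $p_0$, draw $i$ uniformly and add $(\nabla l_i(x^t)-\nabla l_i(w^{q-1}))/p_0$ to $v^t$.
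   - Set $z^t=z^{t-1}-\big(v^t+\sum_ky_k^{t-1}+\bar\delta^{t-1}\big)/\gamma$.
   - Select at most one component, choosing $k$ with probability $p_k$. For the selected $k$, compute
   $$u_k^t=P_{\psi_k}^{1/\beta_k}(z^t+y_k^{t-1}/\beta_k),\qquad\delta_k^t=\beta_k(z^t-u_k^t),\tag{5}$$
   and set $y_k^t=y_k^{t-1}+\delta_k^t$ and $\bar\delta^t=\delta_k^t/p_k$. The other dual vectors are unchanged. If no component is selected, set $\bar\delta^t=0$.
3. Set $w^q=\big(a_{q-1}w^{q-1}+\frac1m\sum_{t=(q-1)m+1}^{qm}z^t\big)/a_q$.

Return $w^J$.

### 4.3 Analysis of IncreTE

**A. General convex objectives**

**Theorem 1** *Let Assumptions 1–3 hold in the general convex case, and let $\eta$ be any admissible vector. Then IncreTE satisfies $\mathbb E[F(\hat x)-F^*]\le2\epsilon$. In expectation it makes*
$$O\Big(nS+R\sqrt{nL/\epsilon}\Big)$$
*gradient calls and, simultaneously for every $k$,*
$$O\big(\nu_k(\eta)+S\big)$$
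*calls to component $k$.*

**B. Strongly convex objectives**

**Theorem 2** *Let Assumptions 1–3 hold in the strongly convex case, and let $\eta$ be any admissible vector. Then IncreTE satisfies $\mathbb E[F(\hat x)-F^*]\le2\epsilon$. In expectation it makes*
$$O\Big(\big(n+\sqrt{nL/\mu}\big)S\Big)$$
*gradient calls and, simultaneously for every $k$,*
$$O\Big(\nu_k(\eta)+S+S\min\big\{\nu_k(\eta),\sqrt{L/\mu}\big\}\Big)$$
*calls to component $k$.*

Both proofs are in the Appendix.

### 4.4 Discussion

**Remark 1** The gradient bounds are those of Katyusha (Allen-Zhu 2018), which assumes access to the proximal map of the whole penalty. For small $\epsilon$ they match the lower bounds of Woodworth and Srebro (2016) up to logarithms. The error is measured against the minimum of (1), rather than against the value at a minimizer of a surrogate.

**Remark 2** By maintaining $\sum_ky_k$, the method spends $O(d)$ arithmetic operations per oracle call on average. Each $y_k$ is supported on $g_k$, so the memory requirement is $O(d+\sum_k|g_k|)$.

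**Remark 3** The proofs never use the Lipschitz continuity of a component in $I$. Making such a component steeper affects the bounds only through $\Delta$.

## 5 A matching lower bound for every overlap pattern

A *refinement* of $(g_1,\dots,g_K)$ replaces each coordinate $j$ by finitely many copies, all belonging to exactly the groups that contained $j$. This preserves the overlap pattern and the budgets (2), so Theorems 1 and 2 hold uniformly over refinements.

Fix the pattern, $n$, $L$, the weights, the Lipschitz constants and $\epsilon$. Fix also either $R$ or $\mu\in(0,L/2]$, and let $x^0=0$. Call a randomized algorithm *valid* if it satisfies $\mathbb E[F(\hat x)-F^*]\le2\epsilon$ on every problem with these data on every refinement, and its expected number of gradient calls is bounded uniformly over these problems. That bound may be arbitrarily large.

Query points and proximal parameters are unrestricted. Each call may also return the value and a subgradient of the queried function.

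### 5.1 Related work

Chains of random orthonormal vectors whose links alternate between two functions, and direct sums of such chains, are used by Woodworth and Srebro (2016). Lemma 2 is a variant of their construction, phrased with projections to accommodate unbounded queries. The additional step is Lemma 3. It uses the optimality conditions of the allocation problem to fit chains of different lengths into a prescribed overlap pattern.

### 5.2 A hard pair of sets

**Lemma 2** *For all integers $T,Q\ge1$, there are a dimension $D$ and random closed convex subsets $C_0,C_1$ of the unit ball of $\mathbb R^D$ such that $0\in C_0$, $C_0\cap C_1\ne\emptyset$, and the following holds. For any randomized procedure that queries the projections onto $C_0$ and $C_1$, the probability of the following event is at most $1/16$: it makes fewer than $T$ queries to $C_1$, makes at most $Q$ queries in total, and outputs a point at distance less than $1/(8T)$ from both sets.*

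*Proof* Let $a=(2T)^{-1/2}$ and $b=a/(8T)$. Let $v_1,\dots,v_{2T}$ be a uniformly random orthonormal system. Put $\xi_0(x)=a$ and $\xi_i(x)=\langle v_i,x\rangle$ for $i\ge1$. For $c\in\{0,1\}$ define
$$C_c=\{x:\|x\|\le1,\ \ \xi_{i-1}(x)-\xi_i(x)\le b\ \text{ for }1\le i\le2T,\ i\equiv c\ (\mathrm{mod}\ 2)\}.$$
Both sets contain $a\sum_iv_i$, and $0\in C_0$.

Fix the random seed of the procedure. Stop it, with output $0$, if it is about to exceed either query limit. Append one query to $C_1$ at its output.

Consider a simulated oracle with a level $\ell$, initially zero. On a query to $C_c$, it first increases $\ell$ by one if $\ell\not\equiv c\pmod2$. It then returns the projection $p$ onto the set defined by the ball and those constraints of $C_c$ with $i\le\ell$. Each odd level is first reached at a query to $C_1$. There are at most $T$ such queries and the last query is one of them, so $\ell\le2T-1$ throughout.

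The event that a given query is answered at level $\ell$, and the answer $p$ on that event, are determined by $v_1,\dots,v_\ell$. Conditionally on these vectors, each later $v_i$ is uniform on the unit sphere of their orthogonal complement. As $\|p\|\le1$, the conditional second moment of $\xi_i(p)$ is at most $1/(D-2T)$. Take $D\ge2T+128T(Q+1)/b^2$. Markov's inequality and a union bound show that, with probability at least $15/16$, every answer satisfies
$$|\xi_i(p)|\le b/2\quad\text{for all }i\text{ above its level}.\tag{6}$$

Assume (6). Every omitted constraint has index at least $\ell+2$, so $p$ satisfies it. Thus $p$ is the true projection, and the simulated and true runs coincide.

Let $p$ and $p'$ be the projections of the output onto $C_1$ and $C_0$. Using the odd constraints at $p$ and the even constraints at $p'$,
$$a-\xi_{2T}(p)\le2Tb+\Big\langle\sum_{i\text{ even}}(v_{i-1}-v_i),\,p-p'\Big\rangle\le\frac a4+\sqrt{2T}\,\|p-p'\|.$$
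By (6), $\xi_{2T}(p)\le a/4$. Hence $\|p-p'\|\ge1/(4T)$, and the output is at distance at least $1/(8T)$ from one of the sets. □

Let $H(u)=u^2$ for $0\le u\le1$ and $H(u)=2u-1$ for $u\ge1$. We associate with the two sets the functions
$$\phi^c(x)=H\big(8T\operatorname{dist}(x,C_c)\big)=\min_z\big\{16T\operatorname{dist}(z,C_c)+64T^2\|x-z\|^2\big\}.\tag{7}$$
They are nonnegative, convex, $16T$-Lipschitz and $128T^2$-smooth. The value and gradient of $\phi^c$ at $x$ are determined by $x$ and its projection onto $C_c$. So is every proximal point of $x$, since it lies on the segment between them at a position depending only on the distance and the proximal parameter.

### 5.3 Distributing the pairs among the components

Let $e=(k,j)$ range over the pairs with $j\in g_k$. Write $k(e)=k$ and $A_e=A_{kj}$. Define the *shares*
$$f_{e,k'}=\begin{cases}1,&k'=k,\\ 1/(\eta_{k'}A_e),&k'\ne k,\ j\in g_{k'},\\ 0,&\text{otherwise}.\end{cases}$$
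By the definition of $A_e$,
$$\frac L{A_e}+\sum_{k'\ne k(e)}f_{e,k'}=1.\tag{8}$$

**Lemma 3** *For all costs $c_1,\dots,c_K>0$, there are an admissible $\eta$ and a probability vector $(\pi_e)$ with the following properties, where $\nu_k=\nu_k(\eta)$ and $\Gamma=\sum_kc_k\nu_k$:*

*(a) $\sum_{e:k(e)=k}\pi_e=c_k\nu_k/\Gamma$ for every $k$;*

*(b) $\sigma\nu_{k(e)}^2\le A_e$ whenever $\pi_e>0$;*

*(c) $\epsilon\sigma\sum_e\pi_e\nu_{k(e)}^2f_{e,k'}^2\le2G_{k'}^2$ for every $k'$.*

*Proof* Let $\eta$ minimize $\sum_kc_k\nu_k$ over the compact polytope
$$\mathcal P=\Big\{\eta:\ \eta_k\ge\frac\epsilon{2KG_k^2}\ \text{for all }k,\quad\sum_k\eta_kG_k^2\le\epsilon\Big\}.$$
Each $\nu_k$ is the maximum of the smooth convex functions $\nu_e=[\sigma(\eta_k+1/A_e)]^{-1/2}$ with $k(e)=k$. Differentiation gives
$$\partial\nu_e/\partial\eta_{k'}=-\tfrac12\sigma\nu_e^3f_{e,k'}^2.$$

The optimality condition provides weights $\theta_e\ge0$ that sum to one over each set $\{e:k(e)=k\}$ and vanish unless $\nu_e=\nu_{k(e)}$. They are such that the nonnegative vector
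$$w_{k'}=\sum_e\theta_ec_{k(e)}\sigma\nu_e^3f_{e,k'}^2$$
satisfies $\langle w,\eta'\rangle\le\langle w,\eta\rangle$ for all $\eta'\in\mathcal P$. Put $\pi_e=\theta_ec_{k(e)}\nu_e/\Gamma$. Then (a) holds, and (b) follows from $\sigma\nu_e^2\le A_e$.

For every $e$,
$$\sum_{k'}\eta_{k'}f_{e,k'}^2=\eta_{k(e)}+\frac{A_e-L}{A_e^2}\le\frac1{\sigma\nu_e^2}.$$
Hence $\langle w,\eta\rangle\le\Gamma$. Choose $\eta'\in\mathcal P$ by setting all coordinates to their lower bounds and then adding $\epsilon/(2G_{k'}^2)$ to coordinate $k'$. This gives $w_{k'}\epsilon/(2G_{k'}^2)\le\Gamma$, which is (c). □

### 5.4 Optimality of IncreTE

Let $n_k$ denote the number of calls that an algorithm makes to component $k$.

**Theorem 3** *Every valid algorithm has the following properties.*

*(i) Let $c_1,\dots,c_K>0$. If $\mathbb E\sum_kc_kn_k\le B$ on every problem, then*
$$B+\sum_kc_k\ \ge\ \frac1{456}\inf_{\eta\ \mathrm{admissible}}\sum_kc_k\nu_k(\eta).$$

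*(ii) If $\mathbb En_k\le B_k<\infty$ on every problem for each $k$, then a single admissible $\eta$ satisfies*
$$\nu_k(\eta)\le500(B_k+1)\qquad\text{for all }k.$$

*Proof* (i) We may assume $B<\infty$. The expected total number of calls is then uniformly bounded. Choose $Q$ so that, on every problem, the total exceeds $Q$ with probability at most $1/16$.

*Construction.* Take $\eta$, $\pi$ and $\Gamma$ from Lemma 3. Put $R_0=\sqrt{\epsilon/\sigma}$ and $T_e=\lfloor\nu_{k(e)}/256\rfloor$. Call $e$ active if $\pi_e>0$ and $T_e\ge1$.

For each active $e=(k,j)$, draw an independent pair from Lemma 2 with parameters $T_e,Q$, and let $\phi_e^0,\phi_e^1$ be its functions (7). Give it its own block of variables $x_e$ among the copies of coordinate $j$. Define
$$\Phi_e^c(x)=8\epsilon\pi_e\,\phi_e^c\Big(\frac{x_e}{R_0\sqrt{\pi_e}}\Big),\qquad c\in\{0,1\}.$$
With sums over active pairs, set
$$h_k=\sum_{e:k(e)=k}\Phi_e^1+\sum_{e:k(e)\ne k}f_{e,k}\Phi_e^0,\qquad l_1=\dots=l_n=\sum_e\frac L{A_e}\Phi_e^0.$$
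In the strongly convex case, add $\frac\mu2\|x\|^2$ to every $l_i$.

*The assumptions hold.* Each $h_k$ depends only on copies of coordinates in $g_k$. The Lipschitz constant of $\Phi_e^c$ is at most
$$128T_e\sqrt{\epsilon\sigma\pi_e}\le\tfrac12\nu_{k(e)}\sqrt{\epsilon\sigma\pi_e}.$$
Squared Lipschitz constants add over disjoint blocks, so Lemma 3(c) shows that $h_k$ is $G_k$-Lipschitz.

The smoothness constant of $\Phi_e^0$ is at most $1024\sigma T_e^2\le A_e/64$, by Lemma 3(b). The losses are therefore $L$-smooth, also after adding the quadratic term.

By (8), $F=\sum_e(\Phi_e^0+\Phi_e^1)$ apart from the quadratic term. This nonnegative sum vanishes at a point of squared norm at most $\sum_e\pi_eR_0^2\le R_0^2$. In the general convex case $R_0=R$, so Assumption 2 holds and $F^*=0$. In the strongly convex case $F^*\le\mu R_0^2/2=\epsilon/2$. In both cases, validity implies
$$\mathbb EF(\hat x)\le5\epsilon/2.\tag{9}$$
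From here on, expectations include the random choice of the problem.

*The error in one block.* Fix an active $e$, let $k=k(e)$, and condition on all other blocks. Proximal maps separate over blocks. A call to component $k$ can thus be simulated with one projection onto the set $C_1$ of block $e$. Every other call needs at most one projection onto its set $C_0$.

Let $q_e$ be the probability that $(\Phi_e^0+\Phi_e^1)(\hat x)\ge8\epsilon\pi_e$. Lemma 2 and Markov's inequality for $n_k+1$ give
$$q_e\ge\frac78-\Pr(n_k\ge T_e)\ge\frac78-\frac{\mathbb En_k+1}{T_e+1}\ge\frac78-\frac{256(\mathbb En_k+1)}{\nu_k}.$$
For inactive $e$ put $q_e=0$. If such an $e$ has $\pi_e>0$, then $\nu_{k(e)}<256$, so the final bound on $q_e$ still holds.

*Summation.* By (9) and Lemma 3(a),
$$\frac5{16}\ge\sum_e\pi_eq_e\ge\frac78-\frac{256}\Gamma\sum_kc_k(\mathbb En_k+1).$$
Thus $B+\sum_kc_k\ge9\Gamma/4096\ge\Gamma/456$.

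(ii) Let $\mathcal N$ be the set of vectors that dominate $\nu(\eta)$ coordinatewise for some admissible $\eta$. By Sect. 4.1 it is convex. It is also closed upwards and contained in the positive orthant. Put $u_k=456(B_k+1)$.

If $u$ were outside the closure of $\mathcal N$, separation would give a vector $c$ with $\langle c,u\rangle<\inf_{N\in\mathcal N}\langle c,N\rangle$. Upward closure forces $c\ge0$. Adding a small positive constant to every $c_k$ preserves the strict inequality, and this contradicts (i) with $B=\sum_kc_kB_k$. Hence $u$ lies in the closure, and the strictly larger vector $(500(B_k+1))_k$ lies in $\mathcal N$. □

Combining Theorems 1 and 3 gives the following statement in the general convex case. If any valid algorithm has budgets $B_1,\dots,B_K$, then IncreTE with a suitable $\eta$ has budgets $O(B_k+S)$ for all $k$ at once. In the strongly convex case the corresponding bound is $O((B_k+1)S)$.

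Knowledge of $\Delta$ does not affect this comparison. The hard problems have $\nabla l(0)=0$, so the algorithm may be given the valid bound $\Delta=R\sum_kG_k$ in the first case, or $\Delta=(\sum_kG_k)^2/(2\mu)$ in the second.

## 6 Examples

We state the examples for general convex losses. For strongly convex losses, the formulas for $\nu_k$ hold with $R$ replaced by $\sqrt{\epsilon/\mu}$. We use two consequences of (2):
$$\nu_k\le\min\big\{(\sigma\eta_k)^{-1/2},(A_k/\sigma)^{1/2}\big\},\tag{10}$$
$$\nu_k\ge[\sigma(\eta_k+\eta_{k'})]^{-1/2}\quad\text{if }k'\ne k\text{ and }g_k\cap g_{k'}\ne\emptyset.\tag{11}$$
For a set $\mathcal S$ of components, let $W(\mathcal S)=(\sum_{k\in\mathcal S}G_k^{2/3})^{3/2}$. Hölder's inequality gives
$$\min\Big\{\sum_{k\in\mathcal S}(\sigma\eta_k)^{-1/2}:\ \sum_{k\in\mathcal S}\eta_kG_k^2\le\epsilon\Big\}=\frac{W(\mathcal S)R}\epsilon,\tag{12}$$
with the minimum attained at $\eta_k\propto G_k^{-4/3}$.

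### 6.1 Example 1: Unequal weights

For every pattern, (10) and (12) bound the total number of proximal calls by
$$O\big(W(\{1,\dots,K\})R/\epsilon+KS\big).$$
Since $W(\{1,\dots,K\})\le\sqrt K\sum_kG_k\le\sqrt K\bar M$, this recovers the unstructured rate and improves the order $K\bar M^2R^2/\epsilon^2$ of IncrePA. For $G_k=k^{-2}$ the leading term is $O(R/\epsilon)$, which is smaller than the unstructured rate by a factor $\sqrt K$.

Suppose that all groups overlap pairwise and that $G_1$ is the largest constant. With $W'=W(\{2,\dots,K\})$,
$$\frac{W'R}{\sqrt2\,\epsilon}\le\inf_\eta\sum_k\nu_k(\eta)\le\frac{2W'R}\epsilon+R\sqrt{\frac L\epsilon}.$$
For the upper bound, let $\eta_1\to0$ and use $\nu_1\le\sqrt{L/\sigma}+\sum_{k\ge2}(\sigma\eta_k)^{-1/2}$. For the lower bound, (11) gives $\nu_k\ge(2\sigma\eta_k)^{-1/2}$ for all indices except one that minimizes $\eta_k$. Then apply (12).

### 6.2 Example 2: Bounded overlap

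Join two components when their groups intersect, and assume that this graph has an edge. Let $\tau$ be the minimum of $\sum_{k\in\mathcal C}G_k^2$ over its vertex covers $\mathcal C$. If every coordinate belongs to at most $\chi$ groups, then
$$\frac R\epsilon\sqrt{\frac\tau2}\le\inf_\eta\max_k\nu_k(\eta)\le\frac R\epsilon\sqrt{(\chi-1)\tau}+R\sqrt{\frac L\epsilon}.$$
For the upper bound, let $\eta_k\to\epsilon/\tau$ on an optimal cover and $\eta_k\to0$ elsewhere, and use (10). For the lower bound, suppose that all $\nu_k\le N$. By (11), the indices with $\eta_k\ge1/(2\sigma N^2)$ form a cover, so $\tau\le2\sigma N^2\epsilon$.

The pattern matters even when all $G_k=M/K$. If one group meets $K-1$ disjoint groups, then $\tau=M^2/K^2$, and the $1/\epsilon$ term of the total count is $O(MR/\epsilon)$. If the groups form $K/2$ disjoint overlapping pairs, (11) and convexity give $\sum_k\nu_k\ge\sqrt{K/2}\,MR/\epsilon$.

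### 6.3 Example 3: Steep components evaluated at different rates

Take $K/2$ disjoint overlapping pairs. One member of each pair is steep, with an arbitrarily large Lipschitz constant at least $1$. Its partner has constant $1$ in the first pair and $K^{-3/2}$ in every other pair.

Apply the allocation in (12) to the partners with half of the error budget, and give the steep members sufficiently small $\eta_k$. By (10), IncreTE makes
$$O\big(R/\epsilon+KR\sqrt{L/\epsilon}+KS\big)$$
proximal calls.

The usual way to avoid a polynomial dependence on the steep constants is to merge those components into one block-separable proximal map. By (11) and Theorem 3, the steep member of the first pair needs $\Omega(R/\epsilon)$ calls for small $\epsilon$. Any valid method that evaluates the steep members together therefore makes $\Omega(KR/\epsilon)$ component calls, which is larger by a factor of order $K$ as $\epsilon\to0$.

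## 7 Conclusion

We have characterized the attainable per-component proximal budgets for convex ERM with a composite penalty, for arbitrary weights and overlaps. For general convex losses the bounds match up to universal constants and an additive logarithm per component. For strongly convex losses a logarithmic factor can remain.

The lower bound concerns black-box components and dimension-free guarantees, so it does not exclude faster algorithms for particular penalties or small groups. We have not optimized the constants, run experiments, or treated nonconvex penalties.

## Appendix: Proof of Theorems 1 and 2

We first analyze the inner solver, then one stage of IncreTE, and finally the sequence of stages. We repeatedly use the following standard inequality. If $f$ is convex and $1$-smooth with respect to $\|\cdot\|_D$, then
$$\tfrac12\|\nabla f(x)-\nabla f(y)\|_{D^{-1}}^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle.\tag{13}$$

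In Lemma 4, the symbols $l_i$, $L$ and $\sigma$ refer to the inputs of Algorithm 2.

**Lemma 4** *Let $\Psi=l+\sum_k\psi_k$ and $\Psi^*=\min\Psi$. Algorithm 2 satisfies*
$$\mathbb E\Psi(w^J)-\Psi^*\le\tfrac19\big(\Psi(z^0)-\Psi^*\big).$$
*In expectation it makes $O(n+\sqrt{nL/\sigma})$ gradient calls and $O(1+\sqrt{L_k/\sigma})$ calls to each $\psi_k$.*

*Proof* The probabilities are well defined because $m\ge n$ and $T\ge\sum_kN_k$. The expected counts are $J(n+2mp_0)=3nJ$ and $1+N_k$.

*Normalization.* Translate the minimizer of $\Psi$ to the origin. Subtract the tangent function of $l$ at the origin from every $l_i$, and subtract from each $\psi_k$ its own tangent function there. This shifts $v^t$ by $-\nabla l(0)$ and $y_k^t$ by $-\nabla\psi_k(0)$. The shifts sum to zero, so all primal iterates and all $\delta_k^t$ are unchanged.

We may therefore assume that $l$ and all $\psi_k$ are nonnegative and vanish at the origin. Put $\Psi_0=\Psi(z^0)$. Strong convexity, (13) and the parameter choices give
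$$\frac\gamma2\|z^0\|^2\le4\omega T\Psi_0,\qquad\frac{L_k}{\beta_kp_k}\le\omega T,\qquad\sum_k\frac{\|y_k^0\|^2}{2\beta_kp_k}\le\omega T\Psi_0,\qquad\frac L{ap_0}\le\frac\gamma4.\tag{14}$$

*The loss.* Consider step $t$ of epoch $q$. Write $w=w^{q-1}$, $d^t=z^t-z^{t-1}$, and
$$B_t=l(w)-l(x^t)-\langle\nabla l(x^t),w-x^t\rangle\ge0.$$
We have $a_qx^t=a_{q-1}w+z^{t-1}$, and convexity gives $l(x^t)\le\langle\nabla l(x^t),x^t\rangle$. Together with smoothness, these imply
$$a_q\,l\Big(\frac{a_{q-1}w+z^t}{a_q}\Big)\le a_{q-1}\big(l(w)-B_t\big)+\langle\nabla l(x^t),z^t\rangle+\frac L{2a}\|d^t\|^2.$$

Conditionally on the past, $\zeta^t=v^t-\nabla l(x^t)$ has mean zero. By (13), its second moment is at most $2LB_t/p_0$. Young's inequality gives
$$\langle\nabla l(x^t),z^t\rangle\le\langle v^t,z^t\rangle-\langle\zeta^t,z^{t-1}\rangle+\frac{ap_0}{2L}\|\zeta^t\|^2+\frac L{2ap_0}\|d^t\|^2.$$
The two terms containing $\zeta^t$ have conditional expectation at most $aB_t\le a_{q-1}B_t$.

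Sum over the epoch, apply Jensen's inequality to $w^q$, and telescope over epochs. Since $ma_J\ge T$ and $ma=\omega T$, we obtain
$$T\,\mathbb El(w^J)\le\omega T\Psi_0+\mathbb E\sum_{t=1}^T\Big(\langle v^t,z^t\rangle+\frac\gamma4\|d^t\|^2\Big).\tag{15}$$

*The components.* For the analysis, define $u_k^t$ and $\delta_k^t$ by (5) for every $k$, whether selected or not. Then $\nabla\psi_k(u_k^t)=y_k^{t-1}+\delta_k^t$. Convexity gives $\psi_k(u_k^t)\le\langle\nabla\psi_k(u_k^t),u_k^t\rangle$, that is,
$$\psi_k(u_k^t)\le\langle y_k^{t-1}+\delta_k^t,z^t\rangle-\frac{\|y_k^{t-1}+\delta_k^t\|^2-\|y_k^{t-1}\|^2+\|\delta_k^t\|^2}{2\beta_k}.$$

Let $\mathbb E_t$ condition on everything before the selection of a component at step $t$. Then
$$\mathbb E_t\bar\delta^t=\sum_k\delta_k^t,\qquad\frac1\gamma\mathbb E_t\|\bar\delta^t\|^2=\sum_k\frac{\|\delta_k^t\|^2}{4\beta_k},\tag{16}$$
and $\mathbb E_t\|y_k^t\|^2-\|y_k^{t-1}\|^2=p_k(\|y_k^{t-1}+\delta_k^t\|^2-\|y_k^{t-1}\|^2)$. Writing $Y^t=\sum_ky_k^t$, we get
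$$\mathbb E\sum_{t,k}\psi_k(u_k^t)\le\mathbb E\Big[\sum_t\langle Y^{t-1}+\bar\delta^t,z^t\rangle+\sum_k\frac{\|y_k^0\|^2-\|y_k^T\|^2}{2\beta_kp_k}-\sum_{t,k}\frac{\|\delta_k^t\|^2}{2\beta_k}\Big].\tag{17}$$

*Combining the estimates.* The update of $z^t$ and $\bar\delta^0=0$ yield
$$\begin{aligned}\sum_t\langle v^t+Y^{t-1}+\bar\delta^t,z^t\rangle&=\frac\gamma2\Big(\|z^0\|^2-\|z^T\|^2-\sum_t\|d^t\|^2\Big)-\sum_t\langle\bar\delta^{t-1},d^t\rangle+\langle\bar\delta^T,z^T\rangle\\&\le\frac\gamma2\|z^0\|^2-\frac\gamma4\sum_t\|d^t\|^2+\frac1\gamma\sum_t\|\bar\delta^t\|^2,\end{aligned}$$
where the second line uses Young's inequality. Define
$$\bar z=\frac1T\sum_tz^t,\qquad\bar u_k=\frac1T\sum_tu_k^t,\qquad V=\frac1T\sum_k\Big(\frac{\|y_k^T\|^2}{2\beta_kp_k}+\sum_t\frac{\|\delta_k^t\|^2}{4\beta_k}\Big).$$
Add (15) and (17), insert the last inequality, and use (14), (16) and Jensen's inequality. The result is
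$$\mathbb E\Big[l(w^J)+\sum_k\psi_k(\bar u_k)+V\Big]\le6\omega\Psi_0.\tag{18}$$

*Passing to a common point.* Let $\iota_k^t$ indicate that $k$ is selected at step $t$. Then
$$T\beta_k(\bar z-\bar u_k)=\sum_t\delta_k^t=\frac{y_k^T-y_k^0}{p_k}+\sum_t\Big(1-\frac{\iota_k^t}{p_k}\Big)\delta_k^t.$$
The last sum consists of martingale differences, so its second moment is at most $\sum_t\mathbb E\|\delta_k^t\|^2/p_k$. By (14),
$$\begin{aligned}\sum_kL_k\mathbb E\|\bar z-\bar u_k\|^2&\le\frac{3\omega}T\sum_k\mathbb E\Big[\frac{\|y_k^T\|^2+\|y_k^0\|^2}{\beta_kp_k}+\sum_t\frac{\|\delta_k^t\|^2}{\beta_k}\Big]\\&\le12\omega\,\mathbb EV+6\omega^2\Psi_0.\end{aligned}$$

Smoothness and $\|\nabla\psi_k\|^2\le2L_k\psi_k$ imply $\psi_k(\bar z)\le2\psi_k(\bar u_k)+L_k\|\bar z-\bar u_k\|^2$. Also $w^J=(az^0+J\bar z)/(a+J)$, so $\psi_k(w^J)\le\omega\psi_k(z^0)+\psi_k(\bar z)$. All terms in (18) are nonnegative and $12\omega\le2$. Therefore
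$$\mathbb E\Psi(w^J)\le(12\omega+\omega+6\omega^2)\Psi_0\le14\omega\Psi_0\le\Psi_0/9.\qquad\square$$

The next lemma shows that the tilted envelopes leave no additive bias.

**Lemma 5** *If stage $s$ of Algorithm 1 starts at $x$ and ends at $x^+$, then*
$$\mathbb E[F_s(x^+)\mid x]\le\tfrac14F_s(x)+\tfrac34\min F_s.$$

*Proof* Write $f=f_s$. The inner solver is applied to $\Psi=f+\sum_{k\in I}\psi_k$. Taking $z=w$ in (4) shows that $\Psi\le F_s$ everywhere.

Define a diagonal matrix $D$ by $D_{jj}=A_k^s$ when $j\in g_k$ for some $k\in I$. For all remaining $j$, put
$$D_{jj}=L+\lambda_s+\sum_{k\notin I:\ j\in g_k}(2^s\eta_k)^{-1}.$$
The definition is unambiguous because the groups in $I$ are disjoint. For $j\in g_k$ with $k\in I$, the displayed expression is at most $A_k^s$. By Lemma 1, $f$ is therefore $1$-smooth with respect to $\|\cdot\|_D$.

Let $d=x^+-w$. This vector is supported on the groups in $I$, and on each of them $x^+$ agrees with the minimizer in (4). Thus
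$$\sum_{k\in I}\psi_k(w)=\sum_{k\in I}h_k(x^+)+\langle\nabla f(x),d\rangle+\frac{17}2\|d\|_D^2.$$
Combining this identity with the smoothness of $f$,
$$\begin{aligned}F_s(x^+)&\le\Psi(w)+\langle\nabla f(w)-\nabla f(x),d\rangle-8\|d\|_D^2\\&\le\Psi(w)+\frac1{32}\|\nabla f(w)-\nabla f(x)\|_{D^{-1}}^2.\end{aligned}$$

Let $\tilde x$ minimize $\Psi$. Since $\Psi-f$ is convex and $\nabla\Psi(\tilde x)=0$, inequality (13) gives
$$\|\nabla f(u)-\nabla f(\tilde x)\|_{D^{-1}}^2\le2(\Psi(u)-\Psi^*)\quad\text{for every }u.$$
Applying this at $w$ and at $x$,
$$F_s(x^+)-\Psi^*\le\tfrac98(\Psi(w)-\Psi^*)+\tfrac18(\Psi(x)-\Psi^*).$$
Lemma 4 now gives $\mathbb E[F_s(x^+)\mid x]\le\frac14\Psi(x)+\frac34\Psi^*$. The claim follows from $\Psi\le F_s$. □

### Accuracy in both cases

Put $\epsilon_s=2^s\epsilon$. Lemma 1 and admissibility give
$$F-\frac{\epsilon_s}2\le F_s-\frac{\lambda_s}2\|\cdot-x^0\|^2\le F.\tag{19}$$
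Since $\lambda_s\le\lambda_{s+1}$, it follows that $F_s\le F_{s+1}+\epsilon_s$. Evaluating (19) at the minimizer $x^*$ gives $\min F_s\le F^*+\epsilon_s/2$.

Let $x^{(s)}$ be the output of stage $s$, let $x^{(S)}=x^0$, and put $E_s=\mathbb EF_s(x^{(s)})-F^*$. Then $E_S\le\Delta\le\epsilon_S$, and Lemma 5 yields
$$E_s\le\tfrac14(E_{s+1}+\epsilon_s)+\tfrac38\epsilon_s.$$
Downward induction gives $E_s\le\frac54\epsilon_s$. By (19),
$$\mathbb EF(\hat x)-F^*\le E_0+\epsilon/2\le2\epsilon.$$

It remains to count the calls. Outside Algorithm 2, a stage makes $n$ gradient calls and at most one call to each component.

### Proof of Theorem 1: General convex loss function case

Here $\lambda_s=\sigma_s=2^s\sigma$. By Lemma 4, stage $s$ makes $O(n+2^{-s/2}\sqrt{nL/\sigma})$ gradient calls in expectation.

By (3), every component satisfies $L_k/\sigma_s\le17(1+2^{1-s}\nu_k^2)$. It is therefore called $O(1+2^{-s/2}\nu_k)$ times in expectation. Summing over $s$ and substituting $\sigma=\epsilon/R^2$ proves the theorem. □

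### Proof of Theorem 2: Strongly convex loss function case

Here $\lambda_s=0$ and $\sigma_s=\mu$. Each stage makes $O(n+\sqrt{nL/\mu})$ gradient calls in expectation.

For $k\notin I$, (3) gives $L_k/\mu\le2^{1-s}\nu_k^2$, so the total over all stages is $O(S+\nu_k)$.

For $k\in I$, it gives $L_k/\mu\le17(L/\mu+2^{1-s}\nu_k^2)$, so the total is $O(S+S\sqrt{L/\mu}+\nu_k)$. For these components $L\le A_k\le2\mu\nu_k^2$, and hence $\sqrt{L/\mu}\le\sqrt2\min\{\nu_k,\sqrt{L/\mu}\}$. This proves the stated bound. □
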